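\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\def\cX{\mathcal X}
\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\bz{\mathbf z}
\def\px{\rho_{X}}
\def\calH{\mathcal H}
\def\calG{\mathcal G}
\def\calN{\mathcal N}
\def\calW{\mathcal W}
\def\calR{\mathscr R}
\def\id{\mathbf 1}
\def\vol{\operatorname{vol}}

\title{The Critical Entropy Order for Minimum Error Entropy Regression with Vector Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which entropies lead the minimum error entropy (MEE) principle to the regression function when the output lies in $\RR^m$ and the noise is heteroskedastic, symmetric and unimodal. For one output, or for rotation invariant noise, R\'enyi entropies of all orders are known to do so. We prove that for $m\ge2$ the order $\alpha$ has this property if and only if $\alpha\in\{2,3,\dots,m\}$ or $\alpha>m$. For these orders the empirical MEE algorithm is regression consistent at every fixed bandwidth, without moment conditions. Every other order, including Shannon's entropy, fails already for Gaussian noise. The main step is a nonlinear extension of Anderson's inequality: the functional $\int\Phi(p)$ of a mixture $p$ of translated symmetric unimodal densities is always maximized by aligning the centers if and only if the derivatives $\Phi'',\dots,\Phi^{(m+1)}$ are nonnegative. Its proof rests on an exact formula which expresses the derivative of an integral over $\RR^m$ as an integral over $\RR^{3m}$.
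\end{abstract}

\section{Introduction}

The minimum error entropy (MEE) principle chooses a predictor whose error is as concentrated as possible, with concentration measured by an entropy. Weidemann and Stear \cite{WS} studied it with Shannon's entropy. With R\'enyi's entropies it became a basic tool of information theoretic learning \cite{EP,Principe}, where the order of the entropy is often chosen for ease of computation.

The first theoretical question about the principle is whether it finds the regression function. Fan, Hu, Wu and Zhou \cite{FHWZ} examined this for the quadratic entropy and a scalar output. They showed that it does when the noise is independent of the input, and that it can fail for heteroskedastic bimodal noise. A bandwidth tending to infinity restores consistency \cite{HFWZ,FHWZ}, but the criterion then measures the variance of the error and no longer its entropy. They also obtained consistency at every fixed bandwidth for heteroskedastic noise that is symmetric and unimodal, under positivity conditions on its Fourier transform. At the population level, the regression function is known to minimize the error entropy under symmetric unimodal noise. This was proved by Chen and Geman \cite{CG} for Shannon's entropy and by Chen, Wang, Zheng and Pr\'\i ncipe \cite{CWZP} for all orders. For vector outputs both theorems require every conditional noise density to be rotation invariant. They therefore leave out Gaussian noise with a general input dependent covariance matrix.

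In this paper we solve the problem without rotation invariance. The answer depends on the order of the entropy and on the number of outputs.

Let $\rho$ be the law of a pair $(X,Y)\in\cX\times\RR^m$ that follows the model
\begin{equation}\label{model}
Y=f^*(X)+\epsilon ,
\end{equation}
where the conditional law of $\epsilon$ given $X$ has an even density. The regression function $f^*$ is thus the conditional center of symmetry, and it is the conditional mean whenever the latter exists. For a measurable $f:\cX\to\RR^m$ let $p_E$ be the density of the error $E=Y-f(X)$. The error entropy of order $\alpha\in(0,\infty)$ is
$$
\calR_\alpha(f)=\frac1{1-\alpha}\log\int_{\RR^m}p_E^\alpha\quad(\alpha\ne1),
\qquad
\calR_1(f)=-\int_{\RR^m}p_E\log p_E ,
$$
and $\calR_\alpha^*$ denotes its infimum over $f$. Given an independent sample $\bz=\{(x_i,y_i)\}_{i=1}^n$ from $\rho$ and a bandwidth $h>0$, put
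$$
p_{E,\bz}(e)=\frac1n\sum_{i=1}^nG_h\big(e-y_i+f(x_i)\big),\qquad
G_h(e)=(2\pi h^2)^{-m/2}\exp\Big(-\frac{|e|^2}{2h^2}\Big).
$$
The empirical MEE algorithm of order $\alpha$ returns a function $f_\bz$ that minimizes the entropy of order $\alpha$ of $p_{E,\bz}$ over a hypothesis space $\calH$. For $\alpha=2$ and $m=1$ this is the algorithm of \cite{FHWZ} with bandwidth $\sqrt2h$. Entropies do not see constant shifts, so we measure accuracy by
$$
d(f)=\min_{b\in\RR^m}\|f+b-f^*\|_{L^2_{\px}} ,
$$
where $\px$ is the law of $X$. We use the two notions of consistency of \cite{FHWZ}.

\begin{definition}
An estimator $f_\bz$ is {\bf error entropy consistent} if $\calR_\alpha(f_\bz)\to\calR_\alpha^*$ in probability. It is {\bf regression consistent} if $d(f_\bz)\to0$ in probability.
\end{definition}

The paper makes two contributions. (i) We find all smooth functionals $\int\Phi(p_E)$, and all R\'enyi entropies, that are optimized by $f^*$ in every model with symmetric unimodal noise. (ii) We show that the same set of orders decides whether the empirical algorithm is regression consistent in all such models, and we give a convergence rate.

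The first contribution is a statement about convex bodies, and it has relatives outside learning theory. For integer orders the positive result follows from Anderson's theorem \cite{Anderson} by expanding the power, so the difficulty lies in the other orders. Bennett, Carbery and Tao \cite[Question 1.14]{BCT} asked whether multilinear $L^p$ expressions in sums of tubes increase as the tubes slide to the origin. They treated fractional exponents for Gaussians of nearly fixed shape within each family, after inserting a determinant as a weight; see also \cite{Tao}. Translates of a single log-concave kernel are treated in \cite[Section 10]{BCCT}. Our theorem answers the linear version of that question for arbitrary symmetric convex bodies, with no weight and with the exact range of exponents.

We borrow three ideas. The Gaussian computation that starts the proof of Lemma \ref{lem:formula} is that of \cite{BCT}. The use of Laplace transforms of squared linear forms, with two added degrees of freedom to absorb a determinant, is modeled on Royen's proof of the Gaussian correlation inequality \cite{Royen}. The sign argument in \eqref{chain} is the one which shows that functions with enough nonnegative derivatives operate on multivariate survival functions \cite{Ressel}. A set of exponents of the same shape as ours occurs for entrywise powers of positive semidefinite matrices \cite{FH}.

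\section{Main results}

This section contains the statements, and the proofs follow in Sections 3--6. Symmetry of a set always refers to the origin, and $B_R$ is the closed ball of radius $R$ about the origin.

\begin{definition}\label{def:noise}
A nonnegative function $p$ is an {\bf Anderson function} if all the sets $\{p>\lambda\}$, $\lambda>0$, are convex and symmetric. The noise in \eqref{model} is {\bf symmetric unimodal} if there is a random element $\omega$, with law $\mu$, such that $X$ is a function of $\omega$ and the conditional density $p_\omega(e)$ of $\epsilon$ given $\omega$ is jointly measurable and is an Anderson function of $e$.
\end{definition}

The choice $\omega=X$ gives the usual notion, and a general $\omega$ allows mixtures. The class contains all centered Gaussian, even log-concave and elliptical Student densities, with parameters that depend on $X$ in any measurable way. For $m\ge2$ put
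$$
\calW_m=\{2,3,\dots,m\}\cup(m,\infty).
$$
Our first main result shows that these are exactly the orders for which the MEE principle is sound.

\begin{theorem}\label{thm:order}
Let $m\ge2$ and $0<\alpha<\infty$.
\begin{enumerate}
\item If $\alpha\in\calW_m$ and the noise is symmetric unimodal, then for every measurable $f$ the function $t\mapsto\calR_\alpha(f^*+t(f-f^*))$ is nondecreasing on $[0,\infty)$. In particular $\calR_\alpha(f^*)=\calR_\alpha^*$.
\item Suppose in addition that the noise is conditionally Gaussian, that the eigenvalues of its covariance are bounded away from $0$ and $\infty$, and that $|f^*|\le M$. Then there is a constant $C$ such that $d(f)^2\le C(\calR_\alpha(f)-\calR_\alpha^*)$ whenever $|f|\le M$.
\item If $\alpha\notin\calW_m$, there is a model with at most $m+1$ input values and centered nondegenerate conditionally Gaussian noise in which $\calR_\alpha(f^*)>\calR_\alpha^*$. In this model no error entropy consistent estimator is regression consistent.
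\end{enumerate}
\end{theorem}

For example, the order $5/2$ is sound for two outputs and unsound for three, although the orders $2$ and $3$ are sound in both cases. Shannon's entropy is unsound as soon as there are two outputs. The integers $2,3,\dots$ are the only finite orders that work in every dimension. This gives a statistical reason for the customary choice of the quadratic entropy.

Part (i) is a case of our second main result. Given a probability measure $\mu$, a jointly measurable family of Anderson densities $p_\omega$ on $\RR^m$, and a measurable map $\omega\mapsto v_\omega\in\RR^m$, consider the mixtures
\begin{equation}\label{mixture}
P_t(y)=\int p_\omega(y-tv_\omega)\,d\mu(\omega),\qquad t\ge0 .
\end{equation}

\begin{theorem}\label{thm:anderson}
Let $m\ge1$ and $\Phi\in C^1[0,\infty)\cap C^{m+1}(0,\infty)$ with $\Phi(0)=0$. The following are equivalent.
\begin{enumerate}
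\item $\Phi^{(k)}\ge0$ on $(0,\infty)$ for $k=2,\dots,m+1$.
\item For every mixture \eqref{mixture}, the integral $\int_{\RR^m}\Phi(P_t)$ exists in $(-\infty,\infty]$ and is nonincreasing in $t\ge0$.
\item $\int\Phi(P_1)\le\int\Phi(P_0)$ for every finite mixture of uniform densities on symmetric convex bodies.
\end{enumerate}
\end{theorem}

The case of two components and $\Phi(u)=u^2$ is Anderson's theorem, which the proof does not use. For $\alpha\in\calW_m$, symmetric convex bodies $K_i\subset\RR^m$, weights $w_i\ge0$ and vectors $v_i$, we obtain
$$
\Big\|\sum_iw_i\id_{K_i+v_i}\Big\|_{L^\alpha(\RR^m)}\le\Big\|\sum_iw_i\id_{K_i}\Big\|_{L^\alpha(\RR^m)},
$$
and no other exponent in $(1,\infty)$ has this property. Below the order $2$ the regression function need not even be an approximate minimizer.

\begin{proposition}\label{prop:gap}
Let $m\ge2$ and $0<\alpha<2$. Then $\calR_\alpha(f^*)-\calR_\alpha^*$ is unbounded over the models with finitely many input values in which the noise is conditionally uniform on a centered rectangular box.
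\end{proposition}

We do not know whether the gap is bounded for fixed $m$ and a noninteger $\alpha\in(2,m)$.

For the empirical algorithm we use the capacity condition of \cite{FHWZ}. Let $\calN_2(\calH,\varepsilon)$ be the supremum, over $n$ and $x_1,\dots,x_n$, of the $\varepsilon$-covering number of $\calH$ in the seminorm $(\frac1n\sum_i|f(x_i)|^2)^{1/2}$.

\begin{definition}
The hypothesis space $\calH$ is {\bf admissible} if $f^*\in\calH$, all its members are bounded by one constant $M$, and $\log\calN_2(\calH,\varepsilon)\le c_0\varepsilon^{-s}$ for all $\varepsilon>0$, with some $c_0>0$ and $0<s<2$.
\end{definition}

As usual, we assume that $\calH$ is pointwise separable and that a measurable minimizer $f_\bz$ exists. Our third main result says that the same orders govern the algorithm.

\begin{theorem}\label{thm:empirical}
Let $m\ge2$, $0<\alpha<\infty$, and fix any $h>0$.
\begin{enumerate}
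\item If $\alpha\in\calW_m$, the noise is symmetric unimodal and $\calH$ is admissible, then $f_\bz$ is regression consistent. Suppose also that there are $r,\kappa>0$ with
\begin{equation}\label{tight}
\bP(|\epsilon|\le r\mid X)\ge\kappa\quad\text{almost surely}.
\end{equation}
Then for $0<\delta<1$, with probability at least $1-\delta$,
$$
d(f_\bz)^2\le C\Big(n^{-\frac2{2+s}}+\frac{\log(2/\delta)}n\Big),
$$
where $C$ does not depend on $n$ or $\delta$.
\item If $\alpha\notin\calW_m$, there are a model with centered conditionally Gaussian noise, an admissible $\calH$ and a constant $c>0$ such that $\bP(d(f_\bz)>c)\to1$.
\end{enumerate}
\end{theorem}

For H\"older balls, $2/(2+s)$ is the minimax exponent of regression with Gaussian noise \cite{Stone}. The proof of (i) also applies to $m=1$ and $\alpha\ge2$. There it removes the Fourier positivity conditions from the result of \cite{FHWZ} on symmetric unimodal noise, whose rate is $n^{-1/2}$.

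\section{A derivative formula}

In this section we prove the identity on which Theorem \ref{thm:anderson} rests. Let $a_1,\dots,a_N$ span $\RR^m$, let $b_1,\dots,b_N\in\RR$, and put $u_j=(a_j,b_j)\in\RR^{m+1}$. For $y,y',y''\in\RR^m$ and $t\in\RR$ define $\zeta(y,y',y'',t)\in[0,\infty)^N$ by
$$
\zeta_j(y,y',y'',t)=(a_j\cdot y+b_jt)^2+(a_j\cdot y')^2+(a_j\cdot y'')^2 .
$$
For $J\subset\{1,\dots,N\}$ write $\partial_J^-=\prod_{j\in J}(-\partial/\partial\zeta_j)$. When $|J|=m+1$, let $D_J\ge0$ be the square of the determinant of the vectors $u_j$, $j\in J$.

\begin{lemma}\label{lem:formula}
For every $\Psi\in C_c^\infty(\RR^N)$ and $t\in\RR$,
\begin{multline}\label{formula}
\frac d{dt}\int_{\RR^m}\Psi\big(\zeta(y,0,0,t)\big)\,dy\\
=-\frac{2t}{\pi^m}\sum_{|J|=m+1}D_J\int_{\RR^{3m}}(\partial_J^-\Psi)\big(\zeta(y,y',y'',t)\big)\,dy\,dy'\,dy'' .
\end{multline}
\end{lemma}

\begin{proof}
We first verify \eqref{formula} for $\Psi(\zeta)=\exp(-\lambda\cdot\zeta)$ with $\lambda\in(0,\infty)^N$. Put
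$$
A=\sum_j\lambda_ja_ja_j^T,\qquad \widetilde A=\sum_j\lambda_ju_ju_j^T .
$$
The matrix $A$ is positive definite. It is the upper left block of $\widetilde A$, and its Schur complement is $\det\widetilde A/\det A$. Completing the square shows that the integral on the left of \eqref{formula} is
$$
I(t)=\frac{\pi^{m/2}}{\sqrt{\det A}}\exp\Big(-t^2\,\frac{\det\widetilde A}{\det A}\Big),
\qquad\text{so}\qquad
I'(t)=-2t\,\frac{\det\widetilde A}{\det A}\,I(t).
$$
On the right, the Cauchy--Binet formula gives
$$
\sum_{|J|=m+1}D_J\,\partial_J^-\Psi=\Big(\sum_{|J|=m+1}D_J\prod_{j\in J}\lambda_j\Big)\Psi=(\det\widetilde A)\,\Psi .
$$
The integral of $\Psi(\zeta)$ over $\RR^{3m}$ factors into three Gaussian integrals and equals $I(t)\pi^m/\det A$. The two sides therefore agree.

Since the $a_j$ span $\RR^m$, there are $c,C>0$ with
\begin{equation}\label{coercive}
\sum_j\zeta_j(y,y',y'',t)\ge c\,(|y|^2+|y'|^2+|y''|^2)-Ct^2 .
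\end{equation}
Hence we may differentiate under the integral sign, and both sides of \eqref{formula} are holomorphic in $\lambda$ on the set where all $\operatorname{Re}\lambda_j>0$. They agree on $(0,\infty)^N$, so they agree on this whole set.

For $\Psi\in C_c^\infty(\RR^N)$, Fourier inversion applied to $\exp(\sum_j\zeta_j)\Psi(\zeta)$ gives a Schwartz function $\varphi$ such that
$$
\Psi(\zeta)=\int_{\RR^N}\varphi(\xi)\exp\Big(-\sum_j(1+{\rm i}\xi_j)\zeta_j\Big)d\xi .
$$
Integrate the identity for $\lambda_j=1+{\rm i}\xi_j$ against $\varphi$. The derivatives produce only polynomial factors in $\xi$ and $y$. So \eqref{coercive} justifies the use of Fubini's theorem, and \eqref{formula} follows.
\end{proof}

Two features of \eqref{formula} are essential. The coefficients $D_J$ are nonnegative, and no variable $\zeta_j$ is differentiated twice. The second feature lets us treat indicator functions, which are monotone in each $\zeta_j$ but are not convex in it.

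\section{Monotonicity of the error entropy}

In this section we prove that (i) implies (ii) in Theorem \ref{thm:anderson}, and deduce Theorem \ref{thm:order} (i). We begin with smoothed polytopes.

\begin{proposition}\label{prop:smooth}
Let $\Phi$ be smooth on a neighborhood of $[0,\infty)$, with $\Phi(0)=0$ and $\Phi^{(k)}\ge0$ on $[0,\infty)$ for $2\le k\le m+1$. Let $\chi:\RR\to[0,1]$ be smooth, nonincreasing and zero on $[2,\infty)$. Let $I_1,\dots,I_\ell$ partition $\{1,\dots,N\}$, and suppose that $\{a_j:j\in I_i\}$ spans $\RR^m$ for each $i$. For $w_i\ge0$ and $v_i\in\RR^m$ put
$$
P_t(y)=\sum_{i=1}^\ell w_i\prod_{j\in I_i}\chi\big((a_j\cdot(y-tv_i))^2\big).
$$
Then $\int\Phi(P_t)$ is nonincreasing in $t\ge0$.
\end{proposition}

\begin{proof}
Set $b_j=-a_j\cdot v_i$ for $j\in I_i$, and
$$
L(\zeta)=\sum_iw_i\prod_{j\in I_i}\chi(\zeta_j),\qquad\Psi=\Phi\circ L .
$$
Then $\Phi(P_t(y))=\Psi(\zeta(y,0,0,t))$.

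Formula \eqref{formula} applies to $\Psi$ although its support is not compact. Indeed, let $|t|\le T$ and suppose that $\zeta(y,y',y'',t)$ lies in the support of $\Psi$. Since $\Phi(0)=0$, there is an $i$ with $\zeta_j\le2$ for all $j\in I_i$. This bounds $y,y',y''$, and so all coordinates of $\zeta$ are at most some $R=R(T)$. Multiplying $\Psi$ by a smooth cutoff equal to $1$ on $[-1,R+1]^N$ therefore changes neither side of \eqref{formula} for $|t|<T$.

It remains to show that $\partial_J^-\Psi\ge0$ whenever $|J|=m+1$ and $D_J\ne0$. The chain rule gives
\begin{equation}\label{chain}
\partial_J^-\Psi=\sum_{\Pi}\Phi^{(|\Pi|)}(L)\prod_{S\in\Pi}\partial_S^-L ,
\end{equation}
where $\Pi$ runs over the partitions of $J$ into nonempty blocks. If $S\subset I_i$, then
$$
\partial_S^-L=w_i\prod_{j\in S}\big(-\chi'(\zeta_j)\big)\prod_{j\in I_i\setminus S}\chi(\zeta_j)\ge0 .
$$
If $S$ is contained in no $I_i$, then $\partial_S^-L=0$. Thus all terms of \eqref{chain} with $2\le|\Pi|\le m+1$ are nonnegative. Finally, the vectors $u_j$ with $j\in I_i$ are all orthogonal to $(v_i,1)$. So $D_J\ne0$ implies that $J$ is contained in no $I_i$, and the term with $|\Pi|=1$ vanishes.
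\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anderson}, (i)$\Rightarrow$(ii)]
Subtracting $\Phi'(0)u$ from $\Phi(u)$ changes $\int\Phi(P_t)$ by a constant. So we may assume that $\Phi$ is nonnegative and nondecreasing. It is also Lipschitz on bounded intervals. We pass to the general case in three steps.

First we remove the smoothness of $\Phi$ from Proposition \ref{prop:smooth}. Let $\phi$ be a smooth probability density supported in $[1,2]$, and put
$$
\Phi_\eta(u)=\int\big(\Phi(u+\eta\theta)-\Phi(\eta\theta)\big)\phi(\theta)\,d\theta,\qquad\eta>0 .
$$
These functions satisfy the hypotheses of the proposition and converge to $\Phi$ locally uniformly as $\eta\to0$. The functions $P_t$ there are bounded and compactly supported, so the conclusion passes to $\Phi$.

Next consider finite sums $P_t=\sum_{i=1}^\ell p_i(\cdot-tv_i)$. Monotonicity of $\int\Phi(P_t)$ is preserved under uniformly bounded $L^1$ limits of the $p_i$. Letting $\chi$ tend to $\id_{(-\infty,1]}$, we obtain it when each $p_i$ is a nonnegative multiple of the indicator of a symmetric polytope. Approximation by polytopes extends it to bounded symmetric convex sets. A bounded integrable Anderson function $p$ is the $L^1$ limit of the finite sums $\eta\sum_{k\ge1}\id_{\{p>k\eta\}}$, and each of these level sets is bounded or null. The vectors $v_i$ may repeat, so monotonicity holds whenever the $p_i$ are bounded integrable Anderson functions.

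Finally take a general mixture. Let $P_t^\Lambda$ be defined by \eqref{mixture} with the Anderson functions $\min(p_\omega,\Lambda)$ in place of $p_\omega$. Let $P_t^{\Lambda,\ell}$ be defined in the same way, with $\mu$ replaced by the empirical measure of $\ell$ independent draws from $\mu$. For each $y$, the quantity $\bE|P_t^{\Lambda,\ell}(y)-P_t^\Lambda(y)|$ tends to zero as $\ell\to\infty$, and it is at most $2P_t^\Lambda(y)$. Dominated convergence and the Lipschitz property of $\Phi$ on $[0,\Lambda]$ give
$$
\bE\int\Phi(P_t^{\Lambda,\ell})\longrightarrow\int\Phi(P_t^\Lambda).
$$
The left side is nonincreasing in $t$, and hence so is the right side. Letting $\Lambda\to\infty$ completes the proof by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order} (i)]
The error density of $f^*+t(f-f^*)$ is \eqref{mixture} with $v_\omega=(f^*-f)(X)$. The $k$th derivative of $u^\alpha$ has the sign of $\alpha(\alpha-1)\cdots(\alpha-k+1)$. For $\alpha\in\calW_m$ this product is nonnegative for all $k\le m+1$. So $\int P_t^\alpha$ is nonincreasing. Since $\alpha>1$, the entropy is nondecreasing, with the value $-\infty$ allowed.
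\end{proof}

\section{Counterexamples}

We now show that the conditions in Theorems \ref{thm:order} and \ref{thm:anderson} cannot be weakened.

\subsection{Necessity of the sign conditions}

In Theorem \ref{thm:anderson}, (ii) clearly implies (iii). To close the cycle we construct $k$ bodies and move one of them so that only the volume of their common intersection changes.

\begin{proof}[Proof of Theorem \ref{thm:anderson}, (iii)$\Rightarrow$(i)]
Fix $2\le k\le m+1$ and put $\ell=k-1$. A dilation of space multiplies $\int P_t$ and $\int\Phi(P_t)$ by the same constant. So (iii) extends to positive combinations of indicators of any total mass. Taking products with a centered unit cube shows that it also holds in $\RR^\ell$.

Let $r_j=(2\ell+3)2^{j-1}$ and $v=(\ell+2,0,\dots,0)\in\RR^\ell$. Define
\begin{align*}
K_i&=\{y:\ |y_i|\le1,\ |y_j|\le r_j\text{ for }j\ne i\},\qquad 1\le i\le\ell,\\
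K_0&=\{y\in B_R:\ |y_1+\dots+y_\ell|\le1\},
\end{align*}
where $R$ is so large that both $B_R$ and $B_R+v$ contain $K_1,\dots,K_\ell$.

Let $I$ be a nonempty proper subset of $\{1,\dots,\ell\}$, let $K_I=\bigcap_{i\in I}K_i$, and let $j_0$ be the largest index outside $I$. On $K_I$ we have
$$
\sum_{j\ne j_0}|y_j|\le\ell+\sum_{j<j_0}r_j=r_{j_0}-\ell-3 .
$$
Fix the coordinates other than $y_{j_0}$. Membership in $K_0$, or in $K_0+v$, then restricts $y_{j_0}$ to an interval of length $2$ that lies inside $[-r_{j_0},r_{j_0}]$. Hence $K_I\cap K_0$ and $K_I\cap(K_0+v)$ have the same volume. For $I=\{1,\dots,\ell\}$, on the other hand, $K_I=[-1,1]^\ell$. This cube meets $K_0$ in a set of volume $c>0$ and does not meet $K_0+v$.

For $u,w>0$ put
$$
P_t=u\id_{B_{2R}}+w\Big(\id_{K_0+tv}+\sum_{i=1}^\ell\id_{K_i}\Big),\qquad t=0,1 .
$$
All the bodies lie in $B_{2R}$. Let $\Delta_w$ be the forward difference with step $w$. Newton's formula $\Phi(u+w\nu)=\sum_j\binom\nu j\Delta_w^j\Phi(u)$ shows that $\int\Phi(P_t)$ is the sum over $j$ of $\Delta_w^j\Phi(u)$ times the total volume of the $j$-fold intersections of the $k$ bodies. Only the term $j=k$ depends on $t$. Thus
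$$
0\le\int\Phi(P_0)-\int\Phi(P_1)=c\,\Delta_w^k\Phi(u).
$$
Dividing by $w^k$ and letting $w\to0$ gives $\Phi^{(k)}(u)\ge0$.
\end{proof}

\subsection{Gaussian noise}

Put $\Phi_\alpha(u)=u^\alpha/(\alpha-1)$ for $\alpha\ne1$, and $\Phi_1(u)=u\log u$. The entropy of order $\alpha$ of a density $p$ is a strictly decreasing function of $\int\Phi_\alpha(p)$. On bounded intervals $\Phi_\alpha$ is H\"older continuous with exponent $\theta=\min(\alpha,1/2)$.

Consider finite sums $P_t=\sum_i\gamma_i(\cdot-tv_i)$ in which each $\gamma_i$ is a positive multiple of a centered nondegenerate Gaussian density. We call such a sum an \emph{$\alpha$-counterexample} if $\int\Phi_\alpha(P_1)>\int\Phi_\alpha(P_0)$. This property is preserved when $P_t$ is multiplied by a positive constant, or by a standard Gaussian density in additional variables.

\begin{lemma}\label{lem:base}
For $0<\alpha<2$ there is an $\alpha$-counterexample in $\RR^2$ with three components.
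\end{lemma}

\begin{proof}
Write $\Phi=\Phi_\alpha$, and for $a,b,c\in(0,1]$ put
\begin{align*}
T_2(a,b)&=\Phi(a+b)-\Phi(a)-\Phi(b),\\
T_3(a,b,c)&=T_2(a,b+c)-T_2(a,b)-T_2(a,c).
\end{align*}
Both functions are symmetric in their arguments. H\"older continuity in the smallest argument gives
\begin{equation}\label{holder}
|T_2(a,b)|\le C(ab)^{\theta/2},\qquad|T_3(a,b,c)|\le C(abc)^{\theta/3}.
\end{equation}
Moreover, $T_3(a,b,c)$ is the integral of $\Phi'''(u_1+u_2+u_3)$ over $[0,a]\times[0,b]\times[0,c]$. Since $\Phi'''(u)=\alpha(\alpha-2)u^{\alpha-3}$, it is strictly negative.

For $\eta>0$ let
$$
\gamma_1=e^{-y_1^2-\eta|y|^2},\qquad\gamma_2=e^{-y_2^2-\eta|y|^2},\qquad\gamma_3=e^{-(y_1+y_2)^2-\eta|y|^2},
$$
with $v_1=v_2=0$ and $v_3=(\tau,0)$. Expand $\Phi(P_t)$ into three single terms $\Phi$, three pair terms $T_2$, and one term $T_3$. The integrals of the single terms do not depend on $t$. By \eqref{holder} and dominated convergence we may let $\eta\to0$ in the other terms. At $\eta=0$ the integrals of the pair terms do not depend on $t$ either, because any two of the forms $y_1$, $y_2$, $y_1+y_2$ are linearly independent. Therefore
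$$
\lim_{\eta\to0}\Big(\int\Phi(P_1)-\int\Phi(P_0)\Big)=S(\tau)-S(0),
$$
where
$$
S(\tau)=\int_{\RR^2}T_3\big(e^{-y_1^2},e^{-y_2^2},e^{-(y_1+y_2-\tau)^2}\big)\,dy .
$$
We have $S(0)<0$, and $S(\tau)\to0$ as $\tau\to\infty$ by \eqref{holder}. It suffices to take $\tau$ large and then $\eta$ small.
\end{proof}

The next lemma raises the order and the dimension together.

\begin{lemma}\label{lem:lift}
Let $\beta>1$. If there is a $\beta$-counterexample in $\RR^\ell$, then there is a $(\beta+1)$-counterexample in $\RR^{\ell+1}$ with one more component.
\end{lemma}

\begin{proof}
Let $P_t$ be the given sum, now defined for all $t\in\RR$. We regard $t$ as a new space variable. For $\eta>0$ the function $U(y,t)=e^{-\eta t^2}P_t(y)$ is a sum of \emph{centered} nondegenerate Gaussians on $\RR^{\ell+1}$. For small $\eta$ it satisfies
$$
\int U(y,1)^\beta dy>\int U(y,0)^\beta dy .
$$
Put $q_\tau(y,t)=(\sigma\sqrt\pi)^{-1}\exp(-\sigma|y|^2-(t-\tau)^2/\sigma^2)$. Since $U(y,t)\le Ce^{-c|y|^2}$, dominated convergence gives $\int U^\beta q_\tau\to\int U(y,\tau)^\beta dy$ as $\sigma\to0$. Fix $\sigma>0$ so that $\int U^\beta q_1>\int U^\beta q_0$. As $w\downarrow0$,
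$$
\int(U+wq_\tau)^{\beta+1}=\int U^{\beta+1}+(\beta+1)w\int U^\beta q_\tau+o(w).
$$
Hence $\int(U+wq_1)^{\beta+1}>\int(U+wq_0)^{\beta+1}$ for small $w>0$. The Gaussian $q_0$ is centered and $q_1$ is a translate of it, so this is the required counterexample.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order} (iii)]
If $\alpha<2$, use Lemma \ref{lem:base}. Otherwise $k<\alpha<k+1$ for an integer $k$ with $2\le k\le m-1$. In that case apply Lemma \ref{lem:base} to the order $\alpha-k+1\in(1,2)$, and then apply Lemma \ref{lem:lift} $k-1$ times. The result has dimension $k+1\le m$ and $k+2\le m+1$ components.

Add Gaussian coordinates to reach dimension $m$, and normalize the total mass to one. Let $X=i$ with probability $\int\gamma_i$, let $\epsilon$ given $X=i$ have density proportional to $\gamma_i$, and let $f^*=0$. The function $f(i)=-v_i$ then has $\calR_\alpha(f)<\calR_\alpha(f^*)$.

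In this model $\calR_\alpha$ is a continuous function of the finitely many values of $f$, and it is invariant under constant shifts. So $d(f_\bz)\to0$ forces $\calR_\alpha(f_\bz)\to\calR_\alpha(f^*)>\calR_\alpha^*$.
\end{proof}

\subsection{An unbounded entropy gap}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Appending independent uniform coordinates reduces the claim to $m=2$. By Besicovitch's theorem \cite{Bes}, there is a compact set $S\subset\RR^2$ of area zero that contains a unit segment in every direction. For $1\le j\le N$ let $K_j$ be the centered $1\times N^{-1}$ rectangle whose long side has angle $\pi j/N$. Let $v_j$ be the midpoint of a unit segment of $S$ in that direction. Take $X$ uniform on $\{1,\dots,N\}$, $\epsilon$ uniform on $K_X$, and $f^*=0$.

The error density of $f^*$ is $\sum_j\id_{K_j}$. It is supported in $B_1$. It is at most $C/|y|$, because $y\in K_j$ forces the sine of the angle between $y$ and the long side of $K_j$ to be at most $1/(2N|y|)$. Its $L^\beta$ norm, for $\beta=\max(\alpha,3/2)<2$, is therefore bounded uniformly in $N$. Entropy is nonincreasing in the order, so $\calR_\alpha(f^*)\ge\calR_\beta(f^*)\ge-C'$.

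The error of $f(j)=-v_j$ lies in the $N^{-1}$-neighborhood of $S$. So $\calR_\alpha(f)$ is at most the logarithm of the area of that neighborhood, which tends to $-\infty$.
\end{proof}

\section{Regression consistency with a fixed bandwidth}

In this section we prove Theorem \ref{thm:empirical} and Theorem \ref{thm:order} (ii). Fix $h>0$ and write
$$
q_f=G_h*p_E,\qquad V_\alpha(f)=\int q_f^\alpha,\qquad V_{\alpha,\bz}(f)=\int p_{E,\bz}^\alpha .
$$
Both $q_f$ and $p_{E,\bz}$ are probability densities bounded by $\bar G=G_h(0)$.

\subsection{Orders in $\calW_m$}

We first need a quantitative form of monotonicity. We use Anderson's theorem \cite{Anderson} in the following form: if $Z$ is uniform on a bounded symmetric convex set and $\Gamma$ is a bounded Anderson function, then $\bE\Gamma(Z-tv)$ is nonincreasing in $t\ge0$.

\begin{proposition}\label{prop:stable}
Let $\alpha\in\calW_m$, let the noise be symmetric unimodal, and let $|f^*|\le M$. For every $\eta>0$ there is $c>0$ such that, for all $f$ with $|f|\le M$ and all $t\in[0,1]$,
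$$
V_\alpha(f_t)-V_\alpha(f)\ge c\,(1-t^2)\big(d(f)^2-\eta\big),\qquad f_t=f^*+t(f-f^*).
$$
Under \eqref{tight} the same holds with $\eta=0$.
\end{proposition}

\begin{proof}
Replace $\omega$ by the pair $(\omega,\lambda)$ with law $\vol\{p_\omega>\lambda\}\,d\lambda\,d\mu(\omega)$, $\lambda>0$. We may then assume that $p_\omega$ is uniform on a bounded symmetric convex set $K_\omega$. Let $A_R$ be the event $K_\omega\subset B_R$, so that $\mu(A_R)\to1$ as $R\to\infty$. Put $g=f-f^*$. For independent copies $(\omega_j,X_j,\epsilon_j)$ define
$$
W_R=\tfrac12\,\bE\big[\id_{A_R}(\omega_1)\id_{A_R}(\omega_2)\,|g(X_1)-g(X_2)|^2\big].
$$
We claim that whenever $\mu(A_R)>0$ there is $c_R>0$, independent of $f$ and $t$, with
\begin{equation}\label{local}
V_\alpha(f_t)-V_\alpha(f)\ge c_R(1-t^2)W_R .
\end{equation}

Suppose first that $\alpha=k$ is an integer. For $z\in(\RR^m)^k$ let $Q(z)=\sum_j|z_j-\bar z|^2$, where $\bar z$ is the mean of the $z_j$. Then
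$$
\Gamma(z):=\int\prod_{j=1}^kG_h(e-z_j)\,de=C_k\exp\Big(-\frac{Q(z)}{2h^2}\Big).
$$
With $Z=(\epsilon_j)_{j\le k}$ and $v=(g(X_j))_{j\le k}$ we have $V_k(f_t)=\bE\Gamma(Z-tv)$. Put $\Lambda=k(R+2M)^2$ and
$$
\Gamma_1=c_1(\Lambda-Q)_+,\qquad c_1=\frac{C_k}{2h^2}\exp\Big(-\frac\Lambda{2h^2}\Big).
$$
Both $\Gamma_1$ and $\Gamma-\Gamma_1$ are nonnegative nonincreasing functions of $Q$, so they are Anderson functions. Condition on $\omega_1,\dots,\omega_k$. Then $Z$ is uniform on $\prod_jK_{\omega_j}$, and by Anderson's theorem the contributions of both functions are nonincreasing in $t$. If every $\omega_j$ lies in $A_R$, then $Q(Z-tv)\le\Lambda$ for $t\le1$. By symmetry of $Z$, the conditional expectation of $\Gamma_1(Z-tv)$ is then a constant minus $c_1t^2Q(v)$. Since $Q(v)\ge\frac12|g(X_1)-g(X_2)|^2$, we obtain \eqref{local} with $c_R=c_1\mu(A_R)^{k-2}$.

Now let $\alpha>m$ be a noninteger, and put $k=\lceil\alpha\rceil$. The products $\alpha(\alpha-1)\cdots(\alpha-j+1)$ are strictly positive for $j\le m+1$. Hence, for small $c_2>0$, the function $\Phi(u)=u^\alpha-c_2u^k$ has $\Phi^{(j)}\ge0$ on $(0,\bar G]$ for $2\le j\le m+1$. Continue $\Phi$ beyond $\bar G$ by its Taylor polynomial of degree $m+1$, which preserves these signs. The densities $G_h*p_\omega$ are even, and they are log-concave because convolution preserves log-concavity \cite{Prekopa}. Theorem \ref{thm:anderson} applies to them and gives
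$$
V_\alpha(f_t)-V_\alpha(f)\ge c_2\big(V_k(f_t)-V_k(f)\big).
$$
This proves \eqref{local} in all cases.

We have $d(f)^2=\frac12\bE|g(X_1)-g(X_2)|^2$ and $|g|\le2M$. So $W_R\ge d(f)^2-16M^2(1-\mu(A_R))$, and the first assertion follows by taking $R$ large.

Finally assume \eqref{tight}. Suppose that a symmetric convex set $K$ contains a point $z$ with $|z|>R$. It contains the sets $\frac12((K\cap B_r)+\tau z)$ for $|\tau|\le1$. Choosing values of $\tau$ spaced by $2r/|z|$ gives at least $R/r$ such sets with disjoint interiors. Thus $\vol(K\cap B_r)\le2^m(r/R)\vol(K)$. It follows that
$$
\kappa\le\bP(|\epsilon|\le r\mid X)\le\bP(A_R\mid X)+2^mr/R .
$$
For $R=2^{m+1}r/\kappa$ we get $\bP(A_R\mid X)\ge\kappa/2$, and hence $W_R\ge\kappa^2d(f)^2/4$.
\end{proof}

In particular, on a bounded convex hypothesis space containing $f^*$, every local minimizer of the entropy of $q_f$ satisfies $d(f)=0$.

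\begin{proof}[Proof of Theorem \ref{thm:order} (ii)]
Let $\Sigma(x)$ be the noise covariance, and choose $h>0$ with $\Sigma(x)\succeq2h^2I$ for all $x$. The model with covariance $\Sigma(x)-h^2I$ satisfies \eqref{tight}, and its smoothed error density $q_f$ is the error density of the original model. Proposition \ref{prop:stable} for that model, together with the inequality $1-u\le-\log u$, gives
$$
c\,d(f)^2\le V_\alpha(f^*)-V_\alpha(f)\le(\alpha-1)V_\alpha(f^*)\big(\calR_\alpha(f)-\calR_\alpha(f^*)\big).
$$
By part (i), $\calR_\alpha(f^*)=\calR_\alpha^*$.
\end{proof}

The sample error is controlled by the next proposition. Its proof uses standard tools and is given in the appendix.

\begin{proposition}\label{prop:sample}
Let $\alpha\ge2$ and let $\calH$ be admissible. Put $r_n=n^{-1/(2+s)}$ and $u=\log(3\log(3n)/\delta)$, where $0<\delta<1$. With probability at least $1-\delta$, every $f\in\calH$ satisfies
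$$
\big|V_{\alpha,\bz}(f)-V_{\alpha,\bz}(f^*)-V_\alpha(f)+V_\alpha(f^*)\big|
\le C\Big(\frac{\varrho^{1-s/2}}{\sqrt n}+\varrho\sqrt{\frac un}+\frac un\Big),
$$
where $\varrho=\max(d(f),r_n)$ and $C$ does not depend on $f$, $n$ or $\delta$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:empirical} (i)]
By definition $V_{\alpha,\bz}(f_\bz)\ge V_{\alpha,\bz}(f^*)$. Propositions \ref{prop:stable} and \ref{prop:sample} therefore give, with probability at least $1-\delta$,
$$
c\big(d(f_\bz)^2-\eta\big)\le C\Big(\frac{\varrho^{1-s/2}}{\sqrt n}+\varrho\sqrt{\frac un}+\frac un\Big),
\qquad\varrho=\max(d(f_\bz),r_n).
$$
Since $\varrho$ is bounded, the right side tends to zero. As $\eta$ and $\delta$ are arbitrary, $f_\bz$ is regression consistent.

Under \eqref{tight} we take $\eta=0$. Either $d(f_\bz)\le r_n$, or the left side is $c\varrho^2$. In the second case $\varrho^2$ is at most a constant times one of the three terms on the right, which gives $\varrho^2\le C(r_n^2+u/n)$. The stated bound follows because $\log(3\log(3n))/n\le Cr_n^2$.
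\end{proof}

\subsection{The remaining orders}

\begin{proof}[Proof of Theorem \ref{thm:empirical} (ii)]
Dilate the model of Theorem \ref{thm:order} (iii) until all its covariance matrices exceed $2h^2I$, and then subtract $h^2I$ from each. Put $F(f)=\int\Phi_\alpha(q_f)$. In the new model $f^*=0$, the set $\cX$ is finite, and $F(f_1)>F(f^*)$ for some $f_1$. Let $\calH$ consist of all functions bounded by $M=\max|f_1|$. It is a bounded finite dimensional set, so it is admissible. The algorithm maximizes $F_\bz(f)=\int\Phi_\alpha(p_{E,\bz})$ over $\calH$.

For $x\in\cX$ put
$$
\hat q^{\,x}(e)=\frac1n\sum_{i=1}^n\id_{\{x_i=x\}}G_h(e-y_i),\qquad q^x=\bE\hat q^{\,x}.
$$
Then $p_{E,\bz}=\sum_x\hat q^{\,x}(\cdot+f(x))$ and $q_f=\sum_xq^x(\cdot+f(x))$. Each $q^x$ is a multiple of a Gaussian density, and the variance of $\hat q^{\,x}(e)$ is at most $\bar Gq^x(e)/n$. H\"older continuity of $\Phi_\alpha$ on $[0,\bar G]$ yields
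$$
\bE\sup_f|F_\bz(f)-F(f)|\le C\sum_x\int\bE|\hat q^{\,x}-q^x|^\theta
\le C'n^{-\theta/2}\sum_x\int(q^x)^{\theta/2}\longrightarrow0 .
$$
So with probability tending to one, $F(f_\bz)>\frac12(F(f_1)+F(f^*))$. The function $F$ is continuous and invariant under constant shifts. Hence this inequality forces $d(f_\bz)>c$ for some constant $c>0$.
\end{proof}

\appendix
\section*{Appendix: Proof of Proposition \ref{prop:sample}}
\setcounter{section}{1}
\setcounter{equation}{0}

Let $\calG=\{f-f^*-\bE(f-f^*):f\in\calH\}$. This class contains $0$, is bounded by $4M$, and satisfies $\log\calN_2(\calG,\varepsilon)\le C\varepsilon^{-s}$. Write $\|g\|$ for the $L^2_{\px}$ norm, so that $\|g\|=d(f)$ when $g$ corresponds to $f$. Write $\|\cdot\|_2$ for the norm of $L^2(\RR^m)$. Define
$$
\psi_g(x,\epsilon)=G_h(\cdot-\epsilon+g(x))-G_h(\cdot-\epsilon)\in L^2(\RR^m).
$$
Then $\psi_0=0$, and
\begin{equation}\label{lip}
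\|\psi_g(x,\epsilon)-\psi_{g'}(x,\epsilon)\|_2\le C|g(x)-g'(x)| .
\end{equation}
Let $b_g$ and $\hat b_g$ be the mean and the sample mean of $\psi_g$. Let $q$ and $\hat q$ be those of $G_h(\cdot-\epsilon)$. By translation invariance, $V_\alpha(f)=\int(q+b_g)^\alpha$ and $V_{\alpha,\bz}(f)=\int(\hat q+\hat b_g)^\alpha$.

For $0\le\tau\le1$ the functions $q_\tau=q+\tau b_g$ and $\hat q_\tau=\hat q+\tau\hat b_g$ are probability densities bounded by $\bar G$. The quantity to be estimated is the absolute value of
$$
\alpha\int_0^1\!\!\int_{\RR^m}\Big[\hat q_\tau^{\,\alpha-1}(\hat b_g-b_g)+\big(\hat q_\tau^{\,\alpha-1}-q_\tau^{\alpha-1}\big)b_g\Big]\,de\,d\tau .
$$
Since $\alpha\ge2$, we have $\|\hat q_\tau^{\,\alpha-1}\|_2\le\bar G^{\alpha-3/2}$, and the power $\alpha-1$ is Lipschitz on $[0,\bar G]$. Also $\|b_g\|_2\le C\|g\|\le4CM$. By the Cauchy--Schwarz inequality the quantity is at most
\begin{equation}\label{reduce}
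C\big(\|\hat b_g-b_g\|_2+\|\hat q-q\|_2\,\|g\|\big).
\end{equation}

For $r>0$ put
$$
Z(r)=\sup_{\|g\|\le r}\|\hat b_g-b_g\|_2,\qquad
\hat r^2=\sup_{\|g\|\le r}\frac1n\sum_i|g(x_i)|^2,
$$
where $g$ runs over $\calG$. For independent random signs $\sigma_i$ and vectors $\xi_i$ in a Hilbert space, Pinelis' inequality \cite{Pinelis} states that
$$
\bP\Big(\Big\|\sum_i\sigma_i\xi_i\Big\|>\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2\sum_i\|\xi_i\|^2}\Big).
$$
By \eqref{lip}, the process $n^{-1/2}\sum_i\sigma_i\psi_g(x_i,\epsilon_i)$ thus has sub-Gaussian increments in the empirical seminorm, conditionally on the sample. Symmetrization and Dudley's chaining bound \cite{VW} give
\begin{equation}\label{dudley}
\bE Z(r)\le\frac C{\sqrt n}\,\bE\int_0^{\hat r}\varepsilon^{-s/2}d\varepsilon
\le\frac C{\sqrt n}\,(\bE\hat r^2)^{\frac12-\frac s4}.
\end{equation}
The real valued functions $|g(x)|^2$ satisfy a Lipschitz bound of the form \eqref{lip} as well. The same argument applied to them gives
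$$
\bE\hat r^2\le r^2+Cn^{-1/2}(\bE\hat r^2)^{\frac12-\frac s4},
$$
so $\bE\hat r^2\le C(r^2+r_n^2)$. By \eqref{dudley}, $\bE Z(r)\le Cn^{-1/2}r^{1-s/2}$ for $r\ge r_n$.

We now use Talagrand's inequality in Bousquet's form \cite{Bousquet}. Let $Z$ be the supremum of the deviations of sample means from means over a separable class of functions bounded by $B$, with variances at most $\sigma^2$. Then with probability at least $1-e^{-\lambda}$,
$$
Z\le2\bE Z+C\big(\sigma\sqrt{\lambda/n}+B\lambda/n\big).
$$
The variable $Z(r)$ has this form for the functions $\langle\psi_g,\phi\rangle$ with $\|g\|\le r$ and $\|\phi\|_2\le1$. Here $B\le C$ and $\sigma\le Cr$. The variable $\|\hat q-q\|_2$ has this form too, with $B,\sigma\le C$ and with mean at most $Cn^{-1/2}$.

Apply the inequality to $\|\hat q-q\|_2$ and to $Z(2^jr_n)$, for $j=0,1,\dots$ up to the first $j$ with $2^jr_n\ge4M$. There are at most $C\log(3n)$ such variables, so a union bound allows $\lambda\le Cu$. With probability at least $1-\delta$ we obtain, for all these radii $r=2^jr_n$,
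$$
Z(r)\le C\Big(\frac{r^{1-s/2}}{\sqrt n}+r\sqrt{\frac un}+\frac un\Big),\qquad
\|\hat q-q\|_2\le C\Big(\sqrt{\frac un}+\frac un\Big).
$$
Given $f$, use the smallest of these radii that is at least $d(f)$. It is at most $2\varrho$, and \eqref{reduce} gives the proposition. \qed

\end{document}
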